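# On Sampling from Unequal Modes Without Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The swapping algorithm runs many copies of a system, and in return needs no normalizing constants. We ask how many copies are required when no symmetry relates the modes of the target. We allow any Markov chain that makes local moves and whose equilibrium weights are chosen without knowing the entropy. Consider the mean-field Ising model on $M$ spins with an unknown extra entropy, which is a function of the magnetization with bounded first and second derivatives. Here the answer is $\sqrt M$, up to a factor of $\log M$, and the threshold is abrupt. With $3\le k\le c\sqrt M$ copies the best worst-case cost is $\exp(\Theta(M/k))$, while a new chain with $C\sqrt M\log M$ copies has polynomial cost on the whole class. For the exponential valley with an unknown Lipschitz entropy, the answer is $M$, up to logarithmic factors.

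*Keywords:* Markov chain Monte Carlo; spectral gap; swapping algorithm; umbrella sampling; mean-field Ising model

## 1. INTRODUCTION

A Markov chain that takes small steps cannot travel quickly between well separated modes of its equilibrium distribution. The usual remedy is to let the chain visit a family of easier distributions as well. Simulated tempering (Marinari and Parisi [15]) and umbrella sampling (Torrie and Valleau [19], Madras and Piccioni [12]) can do this with one copy of the system, but they must be supplied with approximate normalizing constants for the family. The swapping algorithm of Geyer [5] keeps one copy for each member of the family, and the constants cancel.

Madras and Zheng [14] noted this advantage. They proved that the swapping algorithm mixes rapidly on two bimodal examples of size $M$, using a number of copies proportional to $M$. In each example the two modes are mirror images, and the proof depends on this. Suppose that we remove the symmetry, and that the entropy of the system is unknown. *Can extra copies still replace the normalizing constants, and if so, how many are needed?*

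The question makes sense only for a class of targets, so we enlarge each example of [14] to a class. Throughout the examples, $M$ is a large odd integer and $D>0$ is a fixed constant, which may be small or large.

**Example I (Rough exponential valley).** *Fix $\beta>0$. Let $\mathcal A$ be the set of odd integers in $[-M,M]$, and put $S(x)=x$. Let $\mathcal V$ be the set of $D$-Lipschitz functions on $[-1,1]$. The targets are*
$$\pi_v(x)\propto \exp\{\beta|x|+Mv(x/M)\},\qquad v\in\mathcal V .$$

**Example II (Mean-field Ising model with unknown entropy).** *Fix $\beta>1$. Let $\mathcal A=\{-1,+1\}^M$, and let $S(x)$ be the sum of the spins. Let $\mathcal V$ be the set of functions on $[-1,1]$ whose derivative is $D$-Lipschitz and bounded by $D$. The targets are*
$$\pi_v(x)\propto \exp\{\beta S(x)^2/2M+Mv(S(x)/M)\},\qquad v\in\mathcal V .$$

The models of [14] have $v=0$. We regard $Mv$ as an entropy: each $x$ stands for a number of microscopic states proportional to $e^{Mv(S(x)/M)}$, all with the same energy. Changing the temperature does not affect this factor, and the designer of an algorithm does not know it. The function $v$ need not be even and may depend on $M$, so there can be many modes of different heights and widths. The swapping algorithm does not handle all such targets. In Example II, for every $D$, there is a $v$ on which it is exponentially slow with any polynomial number of temperatures (see Remark 2 at the end of Section 7).

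Here is the intuition for a chain that does handle them. Cover the range of $S$ by $N$ equally spaced windows, and let $Z_i$ be the unknown weight of window $i$. Put one copy of the system in each window, and one surplus copy in window $a$. This arrangement has weight $Z_a\prod_iZ_i$, so in equilibrium the surplus copy chooses its window with exactly the right probabilities.

The difficulty is to move the surplus from $a$ to a distant window $b$, since carrying it there would mean crossing a barrier. Instead, we slide all the copies between $a$ and $b$ forward by one place, gradually and together. When a fraction $t$ of the slide is complete, the weight is within a constant factor of $Z_a^{1-t}Z_b^t\prod_iZ_i$, provided that the windows are close enough. Thus the graph of $\log Z_i$ is replaced by its chord, and the barrier disappears. We call this the *sliding chain*.

In Example II we prove that the sliding chain has polynomial cost for every $v$, using $O(\sqrt M\log M)$ copies. We also prove a converse for all *untuned local samplers*. These are the chains that change each copy by small steps, and whose equilibrium weights may be anything that does not involve $v$. If such a sampler has $k\le c\sqrt M$ copies, then some $v$ pins the copies in place and forces a cost of at least $e^{cM/k}$. So the optimal cost falls from $e^{\Theta(\sqrt M)}$ to a polynomial when $k$ increases by a factor of order $\log M$. In Example I the number of copies needed for polynomial cost lies between $cM/\log M$ and $CM\log M$. We do not close the logarithmic gaps.

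General sufficient conditions for rapid mixing of the swapping algorithm were given by Woodard, Schmidler, and Huber [21] and improved by Lee and Shen [11]. They require that no mode lose too much weight when it is heated, and some condition of this kind is necessary [22]. Bhatnagar and Randall [2] showed that a first-order transition defeats tempering on the mean-field Potts model. They, and recently Rudzis [18], obtained rapid mixing by building the known entropy into the family of distributions. Other methods estimate the normalizing constants and then use the estimates (Wang and Landau [20]; Koehler, Lee, and Risteski [10]). The familiar rule that swapping needs about $\sqrt M$ temperatures (Hukushima and Nemoto [9]) concerns the acceptance rates of that one algorithm, whereas our lower bound covers every choice of weights.

The closest relative of the sliding chain is the conveyor belt method of Hahn, Hünenberger, and Zarotiadis [7, 8]. There a closed loop of equally spaced replicas advances as a unit, so that the mean forces nearly cancel, and the run is used to estimate free energies. The idea of moving the windows together is theirs. We move an open segment in order to transport a surplus copy, and this gives an exact sampler. The threshold that we find is analogous to the transition between pinning and sliding in the Frenkel–Kontorova model (Peyrard and Aubry [17]), although we use no results about that model.

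Section 2 contains the definitions and the theorems, and Section 3 collects some lemmas. Section 4 reduces the positive results to three estimates, which are proved in Sections 5 and 6. The converse is proved in Section 7.

## 2. UNTUNED SAMPLERS AND THE MAIN RESULTS

For a transition matrix $P$ with invariant distribution $\Psi$, write
$$\mathcal E(f,f)=\frac12\sum_{\omega,\omega'}\Psi(\omega)P(\omega,\omega')\,(f(\omega)-f(\omega'))^2,\qquad Gap(P)=\inf_f\frac{\mathcal E(f,f)}{\mathrm{Var}_\Psi(f)} .$$
We always have $Gap(P)\le2$. For reversible $P$ this is the usual spectral gap.

A sampler with $N+1$ copies has states $\omega=(y,x_0,\dots,x_N)\in Y\times\mathcal A^{N+1}$, where $Y$ is any finite set. An **untuned local sampler** for Example I or II consists of the following.

(i) A weight $W(\omega)\ge0$ that does not depend on $v$. The equilibrium distribution is
$$\Psi_v(\omega)\propto W(\omega)\prod_{j=0}^N\pi_v(x_j). \tag{1}$$

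(ii) A reporting rule that does not depend on $v$. In state $\omega$ the sampler reports the copy $x_{J(\omega)}$ with probability $R(\omega)$, and otherwise reports nothing. The *yield* $\alpha=\sum_\omega\Psi_v(\omega)R(\omega)$ must be positive. For every $v\in\mathcal V$, the reported copy must have law $\pi_v$ under the distribution $\Psi_v^R=R\Psi_v/\alpha$.

(iii) For each $v$, a transition matrix $P_v$ that preserves $\Psi_v$. In one step it may change $y$ arbitrarily, permute the copies, and change each $S(x_j)$ by at most 2. It need not be reversible, and it may depend on $v$ in any way.

We define the *cost* of the sampler to be $1/(\alpha\,Gap(P_v))$. The yield must be included because a chain can mix quickly and hardly ever report.

The weight $W$ may depend on $M$, $\beta$, and $D$. Hence the definition covers swapping with any temperatures and any rule for permuting the copies. It also covers simulated tempering and umbrella sampling with any fixed weights, including those that are ideal for $v=0$. It does not cover methods that learn their weights. Nor does it cover Neal's tempered transitions [16], whose steps are not local.

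We now define the sliding chain, in a more general setting. Let $\pi$ be a positive distribution on a finite set $\mathcal A$, let $S:\mathcal A\to[-M,M]$ be any function, and let $K$ be a symmetric base chain on $\mathcal A$. In Example I, $K$ is the nearest-neighbor walk, holding with probability $1/2$ at the endpoints. In Example II, $K$ reverses a uniformly chosen spin. Fix a width $\sigma\in(0,M]$. The *window distribution* with center $w$ is
$$h_w(x)=\frac{\pi(x)\,e^{-(S(x)-w)^2/2\sigma^2}}{Z(w)},$$
and $T_w$ denotes the Metropolis chain for $h_w$ with base chain $K$.

Fix $N\ge2$, and put
$$d=\frac{2M}{N+1},\qquad w(u)=-M+ud,\qquad n=\lceil\sqrt N\,\rceil .$$
The auxiliary variable is $y=(a,b,t)$, where $a,b\in\{1,\dots,N\}$ and $t\in\{0,\frac1n,\dots,1\}$. For $0\le j\le N$, let $r_j(a)=j+1$ if $j<a$, and $r_j(a)=j$ otherwise. The list $r_0(a),\dots,r_N(a)$ is just $1,\dots,N$ with $a$ repeated. Copy $j$ is given the position
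$$u_j(y)=(1-t)\,r_j(a)+t\,r_j(b)+\frac{t(1-t)}2\Big(1_{\{j=\max(a,b)-1\}}-1_{\{j=\min(a,b)\}}\Big). \tag{2}$$
The last term is a small correction at the two ends of the moving segment. All positions lie in $[0,N+1]$. The equilibrium distribution is
$$\Psi(y,x_0,\dots,x_N)\propto\prod_{j=0}^N\pi(x_j)\exp\Big\{-\frac{(S(x_j)-w(u_j(y)))^2}{2\sigma^2}\Big\}. \tag{3}$$

The sliding chain $P$ holds with probability $1/2$. Otherwise it makes one of the following three proposals, chosen uniformly, and applies the Metropolis rule for $\Psi$.

* *Update.* Choose $j$ uniformly and move $x_j$ according to $K$.
* *Slide.* Add $\pm1/n$ to $t$, with a uniformly chosen sign. The proposal is rejected if $t$ would leave $[0,1]$.
* *Redraw.* If $t=0$, choose a new $b$ uniformly. If $t=1$, choose a new $a$ uniformly. Otherwise do nothing.

A redraw changes no position, so it is always accepted. No acceptance probability involves $Z$.

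Finally, let $\Theta(s)=\sum_{i=1}^Ne^{-(s-w(i))^2/2\sigma^2}$, and let $\Theta_{\min}$ and $\Theta_{\max}$ be its extreme values on $[-M,M]$. When $t=0$ the chain reports $x_a$ with probability $\Theta_{\min}/\Theta(S(x_a))$. When $t>0$ it reports nothing.

**Lemma 1.** *In equilibrium, the reported copy has law $\pi$.*

*Proof.* When $t=0$, copy $a$ has position $a$, and the other copies occupy $1,\dots,N$ once each. Summing (3) over those other copies gives $\prod_iZ(w(i))$, which does not depend on $a$ or $b$. So the probability of reporting $x$ is proportional to
$$\sum_{a=1}^N\frac{\pi(x)e^{-(S(x)-w(a))^2/2\sigma^2}}{\Theta(S(x))}=\pi(x).\qquad∎$$

Thus the sliding chain is an untuned local sampler in both examples. Our first theorem says that it mixes rapidly as soon as the individual windows behave well. Nothing is assumed about the number or the weights of the modes of $\pi$.

**Theorem 2.** *Suppose that $V\ge1$ and $\gamma>0$ satisfy*
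$$\mathrm{Var}_{h_w}(S)\le V\sigma^2\quad\text{and}\quad Gap(T_w)\ge\gamma\qquad\text{for all }|w|\le2M .$$
*Put $\kappa=Vd^2/\sigma^2$. If $\kappa\le(3+\log N)^{-2}$, then*
$$Gap(P)\ge\frac{c_0\gamma}{N^4}\qquad\text{and}\qquad\alpha\ge\frac{c_0}{\sqrt N},$$
*where $c_0>0$ is an absolute constant. For arbitrary $\kappa$, both bounds hold with an extra factor $e^{-3N\kappa}$.*

In statements about the examples, $c$ and $C$ denote positive constants that depend only on $\beta$ and $D$, and $M$ is sufficiently large.

**Theorem 3.** *Take $\sigma=1$ in Example I and $\sigma^2=M/(\beta+D)$ in Example II. For suitable $c$ and $C$, the following hold for every $v\in\mathcal V$.*

(a) *Let $N=\lceil CM\log M\rceil$ in Example I and $N=\lceil C\sqrt M\log M\rceil$ in Example II. Then $\alpha\ge c/\sqrt N$, and*
$$Gap(P)\ge\begin{cases}\dfrac{c}{M^4\log^4M}&\text{in Example I,}\\[2ex] \dfrac{c}{M^3\log^4M}&\text{in Example II.}\end{cases}$$

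(b) *In Example II, if $2\le N\le\sqrt M$, then $\alpha\,Gap(P)\ge e^{-CM/N}$.*

**Theorem 4.** *There is a $c>0$ with the following property. Consider any untuned local sampler with $k$ copies, where $k\le cM$ in Example I and $k\le c\sqrt M$ in Example II. Then for some $v\in\mathcal V$,*
$$\alpha\,Gap(P_v)\le32\,e^{-cM/k}.$$

**Remarks.**

1. In Example II, Theorem 3(b) shows that the exponent in Theorem 4 has the right order.

2. In both examples $\log(1/\min\Psi)$ is polynomially bounded for the chain of Theorem 3(a). The gap bounds therefore give polynomial mixing times from every initial state.

3. Theorem 2 does not require $\pi$ to be a function of $S$. For instance, let $S(x)=\sum_i\lambda_ix[i]$ on $\{-1,+1\}^M$ with $|\lambda_i|\le1$, and let $\pi(x)\propto\exp\{\beta S(x)^2/2M+\sum_i\theta_ix[i]\}$ with arbitrary fields $\theta_i$. If $\sigma^2=M/\beta$, then every $h_w$ is a product measure, so we may take $\gamma=1/M$ and $V=\max(1,\beta)$. Again $O(\sqrt M\log M)$ copies suffice.

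## 3. SOME USEFUL LEMMAS

We use the decomposition theorem of Caracciolo, Pelissetto, and Sokal, which is proved in Madras and Randall [13]. The following form is obtained by combining Theorem 8 and Lemma 6 of [14].

**Lemma 5.** *Let $P$ be reversible with respect to $\Psi$, with all holding probabilities at least $1/2$. Partition its state space into sets $\Omega_y$, and put $q(y)=\Psi(\Omega_y)$. Let $P|_{\Omega_y}$ be the chain on $\Omega_y$ obtained by rejecting moves that leave it, and define $\bar P$ by*
$$q(y)\bar P(y,y')=\sum_{\omega\in\Omega_y}\sum_{\omega'\in\Omega_{y'}}\Psi(\omega)P(\omega,\omega').$$
*Then $Gap(P)\ge\frac12Gap(\bar P)\min_yGap(P|_{\Omega_y})$.*

The next lemma handles one-dimensional chains.

**Lemma 6.** *Let $T$ be a nearest-neighbor chain on a path, reversible with respect to $p$, and fix a vertex $s^\circ$. Suppose that for every edge $\{s,s'\}$,*

* *$p(s)T(s,s')\ge c_1\min\{p(s),p(s')\}$, and*
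* *the side of the edge not containing $s^\circ$ has mass at most $\Gamma\min\{p(s),p(s')\}$.*

*Then $Gap(T)\ge c_1^2/(2\Gamma^2)$.*

*Proof.* Let $U$ be a set not containing $s^\circ$. Each point of $U$ is separated from $s^\circ$ by a boundary edge of $U$. Hence $p(U)$ is at most $\Gamma/c_1$ times the equilibrium flow out of $U$. Every cut has a side not containing $s^\circ$, so the conductance is at least $c_1/\Gamma$. By Cheeger's inequality (see Diaconis and Stroock [4]), the gap is at least half the square of the conductance. ∎

We need the Euler–Maclaurin formula with shifted nodes [1, Section 23.1]. Here $B_r$ is the $r$th Bernoulli polynomial and $\{\cdot\}$ is the fractional part.

**Lemma 7.** *Let $\phi$ be smooth on $[a,b]$, where $a\le b$ are integers. For $t\in[0,1]$ and $\ell\ge2$,*
$$\sum_{j=a}^{b-1}\phi(j+t)=\int_a^b\phi+\sum_{r=1}^{\ell}\frac{B_r(t)}{r!}\big[\phi^{(r-1)}(b)-\phi^{(r-1)}(a)\big]-\int_a^b\frac{B_\ell(\{t-u\})}{\ell!}\phi^{(\ell)}(u)\,du .$$
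*Moreover $B_1(t)=t-\frac12$, $B_2(t)=t^2-t+\frac16$, and $|B_r(t)|/r!\le4(2\pi)^{-r}$ for $r\ge2$.*

The last lemma shows that an untuned sampler cannot use its other copies to cancel the fluctuations of the reported one.

**Lemma 8.** *Consider an untuned local sampler, and suppose that $2v\in\mathcal V$. For every function $g$,*
$$\mathrm{Var}_{\Psi_v^R}\Big(\sum_jg(S(x_j))\Big)\ge\mathrm{Var}_{\pi_v}(g(S)).$$

*Proof.* Choose a polynomial $\tilde g$ with $M\tilde g(s/M)=g(s)$ at the finitely many values $s$ of $S$. For all small $|\epsilon|$ we have $v+\epsilon\tilde g\in\mathcal V$. By (ii), the mean of $g(S(x_J))$ under $\Psi^R_{v+\epsilon\tilde g}$ equals the mean of $g(S)$ under $\pi_{v+\epsilon\tilde g}$. Differentiating at $\epsilon=0$ with the help of (1), we get
$$\mathrm{Cov}_{\Psi_v^R}\Big(g(S(x_J)),\ \sum_jg(S(x_j))\Big)=\mathrm{Var}_{\pi_v}(g(S)).$$
The variance of $g(S(x_J))$ under $\Psi_v^R$ also equals $\mathrm{Var}_{\pi_v}(g(S))$. The Cauchy–Schwarz inequality completes the proof. ∎

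## 4. STRATEGY OF THE PROOF

This section derives Theorems 2 and 3 from the estimates of Sections 5 and 6. In Steps One to Three, and in Section 5, all constants are absolute.

**Step One.** We identify the distribution $q$ of $y$. Given $y$, the copies are independent, with joint law $\mu_y=\prod_jh_{w(u_j(y))}$. Write $\phi(u)=\log Z(w(u))$ and $Z_i=Z(w(i))$. Then $q(y)\propto\exp\sum_j\phi(u_j(y))$. Define
$$e(y)=\sum_{j=0}^N\phi(u_j(y))-\sum_{i=1}^N\phi(i)-(1-t)\phi(a)-t\phi(b),\qquad E=\max_y|e(y)| .$$
With this notation,
$$q(a,b,t)\propto Z_a^{1-t}Z_b^{t}\exp e(a,b,t). \tag{4}$$
Proposition 10 will show that
$$E\le N\kappa\ \text{ always},\qquad E\le1\ \text{ if }\kappa\le(3+\log N)^{-2}. \tag{5}$$

**Step Two.** We bound the yield. The inequality between geometric and arithmetic means gives $\sum_{a,b}Z_a^{1-t}Z_b^t\le N\sum_aZ_a$, with equality at $t=0$. By (4), the event $t=0$ has probability at least $e^{-2E}/(n+1)$.

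Comparison with an integral gives $\Theta_{\max}\le1+\sqrt{2\pi}\,\sigma/d$. Every $s\in[-M,M]$ is within $d$ of one of the centers $w(1),\dots,w(N)$. Since $\sigma\le M$, it is also within $\sigma$ of at least $\sigma/d-1$ of them. Hence
$$\Theta_{\min}\ge\max\{e^{-\kappa/2},\ e^{-1/2}(\sigma/d-1)\}.$$
Considering the cases $\sigma\ge2d$ and $\sigma<2d$ separately, we find that $\Theta_{\max}/\Theta_{\min}\le10e^{\kappa/2}$. Therefore
$$\alpha\ge\frac{e^{-2E-\kappa/2}}{10(n+1)}. \tag{6}$$

**Step Three.** We apply Lemma 5 to the partition given by $y$. Inside $\Omega_y$ only updates occur, so $P|_{\Omega_y}$ is a product chain that applies $T_{w(u_j(y))}$ to copy $j$ with probability $1/(6(N+1))$. Its gap is at least $\gamma/(6(N+1))$, by the formula for product chains [14, Lemma 4]. Proposition 11 will show that $Gap(\bar P)\ge cN^{-3}e^{-2E-2\kappa}$. Thus
$$Gap(P)\ge c\,\gamma N^{-4}e^{-2E-2\kappa}. \tag{7}$$
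Theorem 2 follows from (5), (6), and (7).

**Step Four.** For the examples, Proposition 12 will show that we may take $\gamma=c/\sigma^2$. One step of $T_w$ changes $S$ by at most 2, so $\mathrm{Var}_{h_w}(S)\le2/\gamma$. We may therefore take $V$ to be a constant. It follows that $\kappa\le CM^2/N^2$ in Example I, and that $\kappa\le CM/N^2$ in Example II.

If the constant in the choice of $N$ is large enough, then $\kappa\le(3+\log N)^{-2}$, and Theorem 2 gives Theorem 3(a). In part (b) we have $N\kappa\le CM/N$, and polynomial factors can be absorbed because $M/N\ge\sqrt M$.

## 5. A LOWER BOUND FOR $Gap(\bar P)$

We assume the hypotheses of Theorem 2. The variance bound makes $\phi$ very smooth, however irregular $\pi$ may be.

**Lemma 9.** *On $[0,N+1]$ we have $|\phi''|\le\kappa$, and $|\phi^{(r)}|\le2\,r!\,\kappa^{r/2}$ for $r\ge3$.*

*Proof.* Put
$$A(w)=\log\sum_x\pi(x)e^{-S(x)^2/2\sigma^2}e^{wS(x)/\sigma^2},$$
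so that $\log Z(w)=A(w)-w^2/2\sigma^2$. Let $\rho=\sigma/\sqrt V\le M$. For real $|w|\le2M$,
$$0\le A''(w)=\sigma^{-4}\mathrm{Var}_{h_w}(S)\le\rho^{-2}. \tag{8}$$
Since $\sigma^{-2}\le\rho^{-2}$ and $\kappa=d^2/\rho^2$, this proves the bound on $\phi''$.

For such $w$ and real $|\theta|\le\rho$, the mean under $h_w$ of $\exp\{i\theta(S/\sigma^2-A'(w))\}$ lies within $\theta^2A''(w)/2\le1/2$ of 1. Hence $A$ extends analytically to the rectangle formed by these points $w+i\theta$, and
$$|A(w+i\theta)-A(w)-i\theta A'(w)|\le\log2 .$$
Now let $|w|\le M$ and $z=z_1+iz_2$ with $|z|\le\rho$. We apply the last bound at $w+z_1$ and use (8):
$$|A(w+z)-A(w)-zA'(w)|\le\log2+\frac{z_1^2}{2\rho^2}+\frac{|z_1z_2|}{\rho^2}\le2 .$$
Cauchy's estimate gives $|A^{(r)}(w)|\le2\,r!\,\rho^{-r}$ for $r\ge2$, and the lemma follows. ∎

**Proposition 10.** *We have $E\le N\kappa$. If $\kappa\le(3+\log N)^{-2}$, then $E\le1$.*

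*Proof.* Since $e(a,b,t)=e(b,a,1-t)$, we may assume that $a\le b$. Put $\tau=t(1-t)/2\le1/8$. Without the last term of (2), the sum $\sum_j\phi(u_j)$ would equal
$$\sum_{i=1}^N\phi(i)+\phi(a)+\sum_{j=a}^{b-1}[\phi(j+t)-\phi(j)].$$
By the mean value theorem, restoring that term adds $\tau[\phi'(b')-\phi'(a')]$ for some $a',b'\in[0,N+1]$ with $|a'-a|\le2$ and $|b'-b|\le2$. (If $b=a+1$, the term vanishes and we take $a'=b'=a$.) Hence
$$e(y)=\sum_{j=a}^{b-1}[\phi(j+t)-\phi(j)]-t[\phi(b)-\phi(a)]+\tau[\phi'(b')-\phi'(a')]. \tag{9}$$
On each unit interval $\phi$ differs from its chord by at most $\kappa/8$. So $|e(y)|\le(N-1)\kappa/8+(N+1)\kappa/8\le N\kappa$.

Now suppose that $\kappa\le(3+\log N)^{-2}$, and let $\ell=\lceil\log N\rceil+2$. Then $\kappa\le\ell^{-2}$, so Lemma 9 gives $|\phi^{(r)}|\le2$ for $2\le r\le\ell$. Apply Lemma 7 at $t$ and at $0$, and subtract. The terms with $r=1$ and $r=2$ give
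$$t[\phi(b)-\phi(a)]-\tau[\phi'(b)-\phi'(a)],$$
which cancels the last two terms of (9) up to an error of $4\tau\kappa$. Consequently
$$|e(y)|\le\frac\kappa2+32\sum_{r\ge3}(2\pi)^{-r}+16N(2\pi)^{-\ell}\le1.\qquad∎$$

**Proposition 11.** $Gap(\bar P)\ge cN^{-3}e^{-2E-2\kappa}$.

*Proof.* We first bound the flows of $\bar P$. By (8),
$$\sum_x\sqrt{h_w(x)h_{w'}(x)}=\exp\Big\{A\Big(\frac{w+w'}2\Big)-\frac{A(w)+A(w')}2\Big\}\ge\exp\Big\{-\frac{(w-w')^2}{8\rho^2}\Big\}.$$
A slide from $y$ to $y'$ moves each center by at most $2d/n$. Therefore $\sum\sqrt{\mu_y\mu_{y'}}\ge\exp\{-(N+1)\kappa/2n^2\}\ge e^{-\kappa}$. The Cauchy–Schwarz inequality then gives $\sum\min(\mu_y,\mu_{y'})\ge\frac12e^{-2\kappa}$. We conclude that
$$q(y)\bar P(y,y')\ge\min\{q(y),q(y')\}\times\begin{cases}e^{-2\kappa}/24&\text{for a slide,}\\ 1/(6N)&\text{for a redraw.}\end{cases} \tag{10}$$

Choose an index $o$ that maximizes $Z_o$. We join each $y=(a,b,t)$ to $(o,o,1)$ by a path. Below, $\leadsto$ denotes a run of slides and $\to$ denotes a redraw. If $Z_a\ge Z_b$, use
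$$(a,b,t)\leadsto(a,b,0)\to(a,o,0)\leadsto(a,o,1)\to(o,o,1).$$
If $Z_a<Z_b$, use
$$(a,b,t)\leadsto(a,b,1)\to(o,b,1)\leadsto(o,b,0)\to(o,o,0)\leadsto(o,o,1).$$
Erase any loops. Each path has at most $3n+2$ edges. The quantity $Z_a^{1-t}Z_b^t$, evaluated at the current state, never decreases along a path. By (4), every state $y'$ on the path from $y$ has $q(y')\ge e^{-2E}q(y)$.

A slide edge lies on at most $N^2(n+1)$ paths, since that is the total number of paths. A redraw edge lies on at most $4N(n+1)$ paths, because its direction and the type of the path determine one of the initial indices $a$, $b$. For any function $f$, the Cauchy–Schwarz inequality and (10) now give
$$\mathrm{Var}_q(f)\le\sum_yq(y)\,(f(y)-f(o,o,1))^2\le Cn^2N^2e^{2E+2\kappa}\,\mathcal E_{\bar P}(f,f).$$
Since $n^2\le4N$, the proposition follows. ∎

## 6. A LOWER BOUND FOR $Gap(T_w)$

**Proposition 12.** *In both examples, with $\sigma$ as in Theorem 3, we have $Gap(T_w)\ge c/\sigma^2$ for all $v\in\mathcal V$ and $|w|\le2M$.*

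*Proof for Example I.* Let $s^\circ$ be a state nearest to $w$. The $i$th step away from $s^\circ$, in either direction, multiplies $h_w$ by at most $\exp\{2\beta+2D-4(i-1)\}$. So Lemma 6 applies with $c_1=1/2$ and $\Gamma=C$. ∎

*Proof for Example II.* We have $h_w(x)\propto e^{\psi(S(x))}$, where
$$\psi(s)=\frac{\beta s^2}{2M}+Mv(s/M)-\frac{(\beta+D)(s-w)^2}{2M}.$$
This function is concave, and $|\psi'|\le4(\beta+D)$. In particular, every proposal is accepted with probability at least $c$.

The functions of $S$ form an invariant subspace for $T_w$. By reversibility their orthogonal complement is also invariant, so we may treat the two subspaces separately.

On functions of $S$ we have a nearest-neighbor chain with equilibrium distribution $p(s)\propto\binom{M}{(M+s)/2}e^{\psi(s)}$. One of the two directions along each edge reverses a majority spin, and a move of this kind is proposed with probability at least $1/2$. So the first hypothesis of Lemma 6 holds with a constant $c_1$. The second differences of $\log\binom Mr$ in $r$ are at most $-1/M$, and hence so are those of $\log p$. Let $s^\circ$ be a mode of $p$. Starting from any level, $i$ further steps away from $s^\circ$ multiply $p$ by at most $e^{-i(i-1)/2M}$. Lemma 6 therefore applies with $\Gamma=C\sqrt M$, and gives a gap of at least $c/M$.

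Now let $f$ have mean zero on every level set of $S$. Fix a level with $r$ majority spins. If $r=M$, then $f$ vanishes there, so suppose that $r<M$. Let $x$ be uniform on this level, and obtain $x'$ by reversing a uniformly chosen majority spin. Let $x''$ be a uniformly chosen neighbor of $x'$ in the original level.

With probability at least $1/2$ we have $x''\ne x$. In that case $x''$ is obtained from $x$ by exchanging a uniformly chosen pair of opposite spins. This is a step of the Bernoulli–Laplace chain, whose gap is $M/(r(M-r))\ge4/M$ (Diaconis and Saloff-Coste [3]). Hence
$$\mathbb E f(x)^2\le\frac M4\,\mathbb E(f(x)-f(x''))^2\le M\,\mathbb E(f(x)-f(x'))^2 .$$
Given $x$, each possible $x'$ has probability $1/r\le2/M\le C\,T_w(x,x')$. Averaging over the levels gives $\mathrm{Var}_{h_w}(f)\le CM\,\mathcal E_{T_w}(f,f)$. ∎

## 7. AN UPPER BOUND FOR $\alpha\,Gap(P_v)$

We now prove Theorem 4. Fix an untuned local sampler with $k$ copies, and write $m_j=S(x_j)/M$. By (1), $\Psi_v$ is obtained from $\Psi_0$ by multiplying by $\exp\{M\sum_jv(m_j)\}$ and normalizing. Since $\Psi_v\ge\alpha\Psi_v^R$, every $f$ satisfies
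$$\alpha\,Gap(P_v)\cdot\mathrm{Var}_{\Psi_v^R}(f)\le\mathcal E(f,f). \tag{11}$$

*Proof for Example I.* Here one obstacle is enough. Take $2k$ disjoint open intervals of length $1/(2k)$ in $[-\frac12,\frac12]$. Under $\Psi_0$, one of them, say $U$, contains at most $1/2$ of a copy on average. It is therefore empty with probability at least $1/2$. Let $v(m)=-\frac D2\,\mathrm{dist}(m,U^c)$. The normalizing factor in passing from $\Psi_0$ to $\Psi_v$ is then at least $1/2$.

Let $s^\circ$ be a state for which $s^\circ/M$ is nearest to the midpoint of $U$, and put $L=DM/(16k)$. If $c$ is small, then $L\ge2$ and $Mv(s^\circ/M)\le-L$. Let $\nu$ be the number of copies at $s^\circ$. Then
$$\mathbb E_{\Psi_v}\nu^2\le2\,\mathbb E_{\Psi_0}[\nu^2e^{-L\nu}]\le2e^{-L}.$$

Let $f$ be the number of copies with $S(x_j)>s^\circ$. A copy that changes this count must be at $s^\circ$ either before or after the step. So a step from $\omega$ to $\omega'$ has $(f(\omega)-f(\omega'))^2\le\nu(\omega)^2+\nu(\omega')^2$, and $\mathcal E(f,f)\le2e^{-L}$.

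Since $v\le0$ and $v$ vanishes outside $[-\frac12,\frac12]$, we have $\pi_v(S>s^\circ)=\frac12+o(1)$. Lemma 8 gives $\mathrm{Var}_{\Psi_v^R}(f)\ge1/5$, and (11) gives $\alpha\,Gap(P_v)\le10e^{-L}$. ∎

In Example II a single obstacle of width $1/k$ has height only of order $M/k^2$. To reach $M/k$ we must force the sampler to cross about $k$ obstacles at once. We shall find a $v$ for which a smoothed count of the copies near the positive mode is almost constant modulo 1. To choose $v$ we touch a convex function by a paraboloid, a device borrowed from the Alexandrov–Bakelman–Pucci method for elliptic equations (see Gilbarg and Trudinger [6, Chapter 9]).

*Proof for Example II.* Since $\beta>1$, there are $\lambda\in(0,1)$ and $c_2>0$ such that $\pi_0(|S|\le\lambda M)\le e^{-2c_2M}$ for large $M$. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-\lambda/2,\lambda/2]$ and vanishes outside $[-\lambda,\lambda]$. Put
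$$\chi(m)=(1-\zeta(m))1_{\{m>0\}},\qquad\Phi=\sum_j\chi(m_j).$$

**Step One: a family of perturbations.** In this proof let $n=\lceil16k/\lambda\rceil$. Let $F(u)=\int_{-\infty}^u(1-|s|)_+\,ds$, which increases from 0 to 1 on $[-1,1]$. For $-n\le i\le n$, define
$$X_i=\sum_j\zeta(m_j)F(nm_j-i).$$
The vector $X$ is nonincreasing in $i$, and its entries lie in $[0,k]$. Let
$$\mathcal C=\{z\in\mathbb R^{\{-n,\dots,n\}}:\ |z_{i+1}-z_i|\le1\text{ for all }i\},\qquad g_z(m)=\frac1{n^2}\sum_iz_iF(nm-i).$$
On $[-1,1]$, the derivative $g_z'$ is the piecewise linear function with value $z_i/n$ at $i/n$. Suppose that $z\in\mathcal C$ has entries in $[0,k]$. Then on $[-1,1]$ we have $0\le g_z\le3$ and $|g_z'|\le1$, and $g_z'$ is 1-Lipschitz. So we can fix $\epsilon>0$, depending only on $\beta$ and $D$, such that $v_z=\epsilon\zeta g_z$ satisfies
$$2v_z\in\mathcal V\quad\text{and}\quad0\le v_z\le c_2 \tag{12}$$
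for all such $z$. Note that
$$M\sum_jv_z(m_j)=L\,z\cdot X,\qquad\text{where now }L=\epsilon M/n^2 .$$

**Step Two: the choice of $v$.** For any real vector $z$, let
$$\Lambda(z)=L^{-1}\log\mathbb E_{\Psi_0}e^{Lz\cdot X}.$$
This function is convex and grows at most linearly. From now on, let $z$ be a maximizer of $\Lambda(z)-\frac12|z|^2$ over $\mathcal C$, and let $\bar X=\nabla\Lambda(z)$. The vector $\bar X$ is an average of values of $X$, so it is nonincreasing with entries in $[0,k]$.

For $z'\in\mathcal C$, convexity and maximality give
$$\bar X\cdot(z'-z)\le\Lambda(z')-\Lambda(z)\le\tfrac12|z'|^2-\tfrac12|z|^2. \tag{13}$$
Thus $|z-\bar X|\le|z'-\bar X|$. In other words, $z$ is the unique point of the convex set $\mathcal C$ nearest to $\bar X$.

Truncating the entries of a vector to $[0,k]$ preserves $\mathcal C$ and does not increase the distance to $\bar X$. The same is true of sorting the entries into nonincreasing order. Indeed, a gap larger than 1 between consecutive sorted values would force a jump larger than 1 in the original sequence, and the claim about distance is the rearrangement inequality. By uniqueness, $z$ is nonincreasing with entries in $[0,k]$. We take $v=v_z$, so that (12) holds.

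**Step Three: the copies are pinned.** Let $\mathcal G$ be the set of indices $i$ such that
$$|i|+1\le\lambda n/2,\qquad z_{i-1}-z_i\le\tfrac12,\qquad z_i-z_{i+1}\le\tfrac12 .$$
At least $\lambda n-3\ge13k$ indices satisfy the first condition. At most $2k$ of the decrements of $z$ exceed $1/2$, and each of them excludes at most two indices. Hence $|\mathcal G|\ge8k$.

Put $\eta=1/32$. Let $\xi$ be any vector with entries $\pm\eta$ on $\mathcal G$ and 0 elsewhere. Then $z+\xi\in\mathcal C$, and the second inequality in (13) gives
$$\mathbb E_{\Psi_v}e^{L\xi\cdot(X-z)}=e^{L[\Lambda(z+\xi)-\Lambda(z)-\xi\cdot z]}\le e^{L\eta^2|\mathcal G|/2}.$$
Call a state *pinned* if $\sum_{i\in\mathcal G}|X_i-z_i|\le\eta|\mathcal G|$, and let $\delta$ be the $\Psi_v$-probability that the state is not pinned. A state that is not pinned has $\xi\cdot(X-z)>\eta^2|\mathcal G|$ for one of the $2^{|\mathcal G|}$ choices of $\xi$. By Markov's inequality,
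$$\delta\le\big(2e^{-L\eta^2/2}\big)^{|\mathcal G|}.$$
If $k\le c\sqrt M$ with $c$ small, then $L\eta^2\ge4\log2$. Therefore
$$\delta\le e^{-L\eta^2|\mathcal G|/4}\le e^{-cM/k}. \tag{14}$$

**Step Four: $\Phi$ is almost constant modulo 1.** Let $i\in\mathcal G$, and suppose that no $m_j$ lies in the interval $(\frac{i-1}n,\frac{i+1}n)$. We have $\chi=0$ on $(-\infty,\lambda/2]$ and $\zeta+\chi=1$ on $[-\lambda/2,\infty)$. It follows that
$$X_i+\Phi=\#\{j:\ m_j>i/n\},$$
which is an integer. Each copy lies in at most two of these intervals.

Now take two pinned states, and mark the quantities belonging to the second with primes. For all but $4k$ indices $i\in\mathcal G$, and hence for at least half of them, we have $X_i-X_i'\equiv\Phi'-\Phi\pmod 1$. We also have $\sum_{i\in\mathcal G}|X_i-X_i'|\le2\eta|\mathcal G|$. So $\Phi-\Phi'$ is within $4\eta=1/8$ of an integer.

**Step Five: the test function.** Let $\Phi_0$ be the value of $\Phi$ at some pinned state, and let $f=\lfloor\Phi-\Phi_0+\frac12\rfloor$. Then $|\Phi-\Phi_0-f|$ is at most $1/8$ at pinned states, and at most $1/2$ everywhere.

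By locality, one step changes $\Phi$ by at most $2k\|\chi'\|_\infty/M<1/4$. So $f$ changes by at most 1 in any step, and it does not change in a step between two pinned states. Hence $\mathcal E(f,f)\le\delta$.

If $\delta>\alpha/16$, then $\alpha\,Gap(P_v)\le2\alpha\le32\delta$. Suppose instead that $\delta\le\alpha/16$. Then
$$\mathbb E_{\Psi_v^R}(\Phi-\Phi_0-f)^2\le\frac1{64}+\frac\delta{4\alpha}\le\frac1{32}.$$
By (12) and the choice of $\lambda$, we have $\pi_v(|S|\le\lambda M)\le e^{-c_2M}$. Outside this set $v$ vanishes, so $\pi_v$ is symmetric there. Consequently $\mathrm{Var}_{\pi_v}(\chi(S/M))\ge1/5$ for large $M$, and Lemma 8 gives $\mathrm{Var}_{\Psi_v^R}(\Phi)\ge1/5$.

The standard deviation of $f$ under $\Psi_v^R$ is therefore at least $5^{-1/2}-32^{-1/2}>1/4$, and (11) gives $\alpha\,Gap(P_v)\le16\delta$. In both cases (14) completes the proof. ∎

**Remarks.**

1. In each proof the test function is integer valued. It takes a different value after one stationary step with probability at most $2\mathcal E(f,f)$. So the obstruction is a bottleneck, and it slows nonreversible chains as much as reversible ones.

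2. We justify the claim in Section 1 about the swapping algorithm. The mechanism is that of [2]. In Example II, fix a small $m_0\in(0,\lambda/2)$. Choose $v\le0$ with $2v\in\mathcal V$, supported in $[0,2m_0]$, and with $v(m_0)\le-cm_0^2$. At any inverse temperature $\beta'\in[0,\beta]$, Stirling's formula shows that the level $S=mM$, for $0\le m\le2m_0$, has weight proportional to
$$\exp\big\{M\big[(\beta'-1)m^2/2+v(m)+O(m_0^4)+o(1)\big]\big\}.$$
The first term is monotone in $m$. Hence the level $s^\circ$ nearest to $m_0M$ has exponentially small probability, uniformly in $\beta'$. The test function $\#\{j:S(x_j)>s^\circ\}$, used as in Example I, shows that the gap is exponentially small for any polynomial number of inverse temperatures in $[0,\beta]$.
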